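# Learning the Dependency Graph of a Nonlinear Diffusion in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the dependency graph of a nonlinear stochastic differential equation (SDE) with $d$ coordinates can be recovered exactly from one trajectory of length $O(\log d)$, using $O(d^2\log d)$ operations. The noise is additive. The drift is any smooth periodic vector field whose graph has bounded degree and edges of non-negligible strength. The graph may contain cycles, and no parametric form, faithfulness, stationarity or mixing rate is assumed. Exhaustive search takes time $d^{\Theta(k)}$ at degree $k$, and the same problem is at least as hard as sparse parity with noise when only equilibrium samples are available. Our algorithm correlates short past and future segments of pairs of coordinates, without conditioning on other coordinates. These statistics can miss edges. Our main structural result shows that they still place the parents of most nodes within a bounded distance, and that the remaining nodes can be resolved by iteration.

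## 1 Introduction and Related Work

Gene regulation, neural activity and coupled oscillators are commonly modeled by SDEs in which each coordinate interacts with a few others. Causal discovery asks which coordinates enter which equations. When there are $d$ coordinates and each has fewer than $k$ neighbors, the answer can be found by trying all $d^{\Theta(k)}$ parent sets. We ask whether this search can be avoided: *can the graph of a nonparametric diffusion be learned in polynomial time, with an exponent that does not depend on $k$?*

For independent samples from a static model, the answer is believed to be negative. The known algorithms for Markov random fields have an exponent that grows with the order of the interactions (Hamilton et al., 2017; Klivans and Meka, 2017). The problem contains sparse parity with noise, for which the best known algorithms take time $d^{\Omega(k)}$ (Valiant, 2015).

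Trajectories can remove this obstacle. Bshouty et al. (2005) showed this for Boolean functions observed along a random walk. Building on Bresler et al. (2018), Gaitonde et al. (2025) learn bounded-degree higher-order spin systems from Glauber dynamics in near-quadratic time. Their statistic relies on short periods in which two sites are updated while their neighbors stay fixed. A diffusion has no such periods, since all coordinates move all the time. To our knowledge, the question for diffusions has remained open, even for gradient drifts.

Existing methods for SDEs either restrict the model or retain the search. Bento et al. (2010) treat linear drifts by $\ell_1$-regularization, but a dictionary containing all nonlinear interactions has $d^{\Theta(k)}$ elements. The guarantees of Bellot et al. (2022) concern minimizers of a nonconvex objective. Greedy selection (Sun et al., 2015) is fast, but assumes that missing parents can be detected one at a time.

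A further line of work tests conditional independence between paths (Manten et al., 2025a; Boeken and Mooij, 2026; Kempf et al., 2026). Manten et al. (2025b) split time into a past and a future, and give the increments of each coordinate on the two segments separate nodes $i_0,i_1$ in a *lifted dependency graph*. Their algorithm searches over conditioning sets and, under faithfulness, finds a Markov equivalence class. That class leaves the edges inside strongly connected components undetermined.

We use a similar split, without conditioning sets. For each pair $i,j$ we compute two moments of their past and future increments. The past and the future give two conditionally independent measurements of a local interaction coefficient. Their product estimates its square, so changes of sign cannot hide the interaction.

This leads to a positive answer for periodic drifts with additive noise. The algorithm:

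- **(i)** runs in time $O(d^2\log d)$ for every fixed degree, unlike exhaustive search;
- **(ii)** is nonparametric, unlike that of Bento et al. (2010);
- **(iii)** handles simultaneous and non-reversible dynamics, unlike that of Gaitonde et al. (2025);
- **(iv)** recovers every edge without faithfulness, including those within cycles, unlike that of Manten et al. (2025b).

## 2 Stochastic Differential Equations, Graphs, and Reciprocal Characteristics

**Data generating process.** We observe a solution of

$$
dX^i_t=b_i(X_t)\,dt+dW^i_t,\qquad i\in[d], \tag{1}
$$

where $d\ge2$ and $W$ is a standard Brownian motion for a filtration $(\mathcal F_t)$. The initial value is arbitrary. The process takes values in $\mathbb R^d$, and the unknown drift $b$ is $2\pi$-periodic in each coordinate. This is a standard setting for nonparametric drift estimation (Nickl and Ray, 2020). It includes phase oscillators with non-reciprocal and higher-order couplings.

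**Graph terminology and assumptions.** The *dependency graph* $\mathcal G$ has the edge $j\to i$ if $\partial_jb_i\not\equiv0$. Self-loops are allowed. Put $N_i=\mathrm{pa}(i)\cup\{i\}$. Distances in $\mathcal G$ ignore edge directions.

We write $\|\cdot\|$ for the supremum norm and $\hat g(m)$ for the Fourier coefficients of $g$. For $m\in\mathbb Z^d$ let $|m|=\sum_l|m_l|$. For known $k\ge2$, $K\ge1$ and $\kappa\in(0,1/2]$, we assume:

- **(A1)** Every node is adjacent to at most $k-1$ other nodes.
- **(A2)** $\sum_m(1+|m|)^4|\hat b_i(m)|\le K$ for every $i$.
- **(A3)** $\|\partial_jb_i\|\ge\kappa$ for every edge $j\to i$.

Given (A1), a bound on the derivatives up to order $k+5$ implies (A2) for some $K$. Conversely, (A2) bounds the derivatives up to order four by $K$, and makes $b_i$ $K$-Lipschitz for the maximum norm.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $k$ and $K$ from here on. They may change from line to line.

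**Reciprocal characteristics.** Define

$$
F_{ij}=\partial_ib_j-\partial_jb_i,\qquad 
U=\tfrac12\sum_l\big(b_l^2+\partial_lb_l\big),\qquad 
U_{ij}=\partial_i\partial_jU .
$$

The fields $F$ and $\nabla U$ are the classical *reciprocal characteristics*, which determine the bridges of the diffusion (Krener, 1988; Clark, 1991). The function $F_{ij}$ vanishes unless $i,j$ are adjacent, and $U_{ij}$ vanishes unless their distance is at most two. Each depends on at most $k^2$ coordinates.

**Definition 2.1 ($\eta$-cover).** An undirected graph $\Gamma$ on $[d]$ is an *$\eta$-cover* of $b$ if $\|F_{ij}\|\le\eta$ and $\|U_{ij}\|\le\eta$ for all distinct $i,j$ that are not adjacent in $\Gamma$.

The next lemma replaces a mixing assumption. It says that a local function which is large somewhere is seen by the process from every starting point.

**Lemma 2.2.** *For every $C_0$ there is $c>0$, depending also on $C_0$, with the following property. If $g$ is periodic, depends on at most $k^2$ coordinates, and is bounded by $C_0$ and $C_0$-Lipschitz, then*

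$$
\mathbb E_x\,g(X_t)^2\ge\nu(\|g\|),\qquad \nu(a):=c\,a^{2k^2+2},
$$

*for all $x$ and all $t\ge1/2$.*

We fix $C_0=C_0(k,K)\ge 2K$ large enough for the lemma to apply to $F_{ij}$, $U_{ij}$ and $\partial_jb_i$. All proofs are in the appendices.

## 3 Exact Recovery from Past and Future Segments

### 3.1 Pair Statistics across a Time Split

For a time window of length $3\delta$, let $\Delta_1,\Delta_2,\Delta_3\in\mathbb R^d$ be the increments of $X$ over its thirds. Set

$$
\xi=\Delta_1-2\Delta_2+\Delta_3,\qquad \zeta=\Delta_1-\Delta_3 .
$$

Given a split time $s$, the subscript $0$ refers to the past window $[s-3\delta,s]$, and the subscript $1$ to the future window $[s,s+3\delta]$. For $i\ne j$ define

$$
Y^F_{ij}=\delta^{-4}(\xi^i_0\zeta^j_0)(\xi^i_1\zeta^j_1),\qquad
Y^U_{ij}=\delta^{-6}(\xi^i_0\xi^j_0)(\xi^i_1\xi^j_1).
$$

**Proposition 3.1 (Split statistics).** *Let $\delta\le1/12$. Then*

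$$
\mathbb E[Y^F_{ij}\mid\mathcal F_{s-3\delta}]=F_{ij}(X_{s-3\delta})^2+O(\sqrt\delta).
$$

*If in addition*

$$
\|F_{ij}\|_{C^2}\le\delta^{3/2}\quad\text{and}\quad
\min\big(\|F_{il}\|_{C^2},\|F_{jl}\|_{C^2}\big)\le\delta^{3/2}\ \text{ for all } l, \tag{2}
$$

*then*

$$
\mathbb E[Y^U_{ij}\mid\mathcal F_{s-3\delta}]=U_{ij}(X_{s-3\delta})^2+O(\sqrt\delta).
$$

The statistics use only coordinates $i$ and $j$, although the coefficients they measure depend on other, unknown coordinates. Averaging over $s=1,\dots,n$ and thresholding gives a sparse cover.

**Proposition 3.2 (Screening).** *Let $\eta,\alpha\in(0,1/2]$ and $n\ge C\eta^{-C}\log(d/\alpha)$. In $O(d^2n)$ operations one can compute a graph $M$ such that, with probability at least $1-\alpha/2$, it is an $\eta$-cover of $b$ and joins only nodes at $\mathcal G$-distance at most two.*

### 3.2 From Reciprocal Characteristics to Parents

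A cover can miss edges of $\mathcal G$. With $u=x_1-x_2$, take

$$
b_1=-\sin u,\qquad b_2=\sin u,\qquad b_3=\sqrt{6-2\sin^2u+2\cos u}.
$$

Then $F_{12}=0$ and $U$ is constant, although $1\rightleftarrows2$. In this example the missing edge can be found through node $3$. The next theorem shows that short detours exist in general, for most nodes.

**Theorem 3.3 (Most parents are close).** *There are $\eta\in[c\kappa^C,1/2]$ and $r\in\mathbb N$, depending only on $k,K,\kappa$, with the following property. Let $b$ satisfy (A1)–(A3), with $b_l=0$ for all $l$ outside a set $I$. Let $\Gamma$ be an $\eta$-cover of $b$. Then at least $3|I|/4$ nodes of $I$ have all their parents within $\Gamma$-distance $r$.*

The proof lets each node simulate its own copy of the system. Nodes that are close in $\Gamma$ share the relevant noise, while distant nodes use independent noise. Taking each coordinate from its own copy produces a hybrid process. By the cover property, this process has almost the same expected log-likelihood as $X$, apart from a boundary term that does not grow with time. However, each node with a distant parent lowers the expected log-likelihood at a positive rate.

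### 3.3 The Algorithm

Once a bounded set of candidates contains all parents of a node, regression finds them.

**Lemma 3.4 (Local fitting).** *Let $n\ge C\kappa^{-C}\log(d/\alpha)$. There is a procedure $\mathrm{Fit}(i,B)$, for $i\in B\subseteq[d]$, that returns a set $P\subseteq B$ with $|P\cup\{i\}|\le k$. It uses at most $C'|B|^kn$ operations, where $C'=C'(k,K,\kappa)$. With probability at least $1-\alpha/2$, it returns $\mathrm{pa}(i)$ simultaneously for all $i$ and all $B\supseteq N_i$.*

Parent sets found in one round provide new detours for the next. We cannot tell which estimates are already correct, so we use all of them and ignore nodes that acquire too many neighbors.

**Algorithm 1.** Take $\eta,r$ from Theorem 3.3 and put $D=4k^{2r+2}$.

1. Compute $M$ by Proposition 3.2. Set $\hat N_i=\{i\}$ for all $i$.
2. Repeat the following $\lfloor\log_2d\rfloor+1$ times.
   - Form $\hat\Gamma$ from $M$ by adding a clique on each set $\hat N_l$.
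   - Call a node *crowded* if its degree in $\hat\Gamma$ exceeds $k^2+D$. Delete all edges at crowded nodes.
   - For each $i$, let $B_i$ be the union of $\hat N_i$ and the ball of radius $r$ around $i$ in the remaining graph.
   - For each $i$, set $P_i=\mathrm{Fit}(i,B_i)$ and $\hat N_i=P_i\cup\{i\}$.
3. Return the graph with parent sets $P_i$.

**Theorem 3.5 (Near-quadratic causal discovery).** *Assume (A1)–(A3), let $\alpha\in(0,1/2]$, and put*

$$
n=\lceil C\kappa^{-C}\log(d/\alpha)\rceil .
$$

*For every initial condition, Algorithm 1 returns $\mathcal G$ with probability at least $1-\alpha$. It reads one trajectory at $O(n)$ times in $[0,n+1]$, spaced at least $c\kappa^C$ apart. It uses at most*

$$
Cd^2n+C'\,dn\log d
$$

*arithmetic operations, where $C'$ depends only on $k,K,\kappa$.*

For fixed $k,K,\kappa,\alpha$, the observation time is of order $\log d$ and the running time of order $d^2\log d$. The order of the observation time is optimal. For $K\ge16\kappa$, consider the $d-1$ models whose only nonzero drift is $b_1=\kappa\sin x_j$, $j\neq1$. Each has relative entropy at most $\kappa^2T/2$ from Brownian motion on $[0,T]$, so Fano's inequality requires $T$ of order $\kappa^{-2}\log d$.

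### 3.4 The Role of the Assumptions

In *sparse parity with noise*, one receives independent vectors $\sigma\in\{\pm1\}^d$ with law $2^{-d}(1+\gamma\prod_{i\in S}\sigma_i)$ and must find $S$. Here $|S|=k$ and $\gamma\in(0,1)$ are fixed.

**Proposition 3.6.** *Sparse parity with noise reduces, sample for sample, to recovering the dependency graph from each of the following:*

1. *independent samples of the invariant law on the torus, for a drift satisfying (A1)–(A3);*
2. *independent paths on $[0,1]$, for a smooth periodic drift that depends on time;*
3. *independent paths on $[0,1]$, for a bounded smooth time-independent drift that is not periodic.*

*In all three cases, the degree, smoothness and edge-strength bounds do not depend on $d$.*

Thus, unless sparse parity has much faster algorithms than are known, trajectories cannot be replaced by snapshots. Nor do short paths suffice for a general smooth drift. Theorem 3.3 uses time homogeneity and periodicity to exclude the last two examples.

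## 4 Discussion and Conclusion

We have shown that splitting paths into past and future segments removes the exhaustive search from causal discovery for nonlinear diffusions with periodic drift. Pair statistics give a sparse cover of the reciprocal characteristics. This cover leads to the parents of most nodes, and each further round halves the number of unresolved nodes.

The result concerns the dependence on $d$, and we make no claim of practical efficiency. The observation time is polynomial in $1/\kappa$ for fixed $k,K$, but our bound on the constant $C'$ in the near-linear term is doubly exponential in a power of $1/\kappa$. We have not treated latent coordinates, state-dependent noise, unbounded out-degree or confining non-periodic drifts.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.2

By the Markov property it suffices to take $t=1/2$. Let $J$ be the set of coordinates on which $g$ depends. Let $Q$ be the Girsanov change of $\mathbb P_x$ that removes the drifts of these coordinates only. Its density has second moment at most $e^{|J|K^2/2}$, so Cauchy–Schwarz gives

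$$
\mathbb E_xg(X_{1/2})^2\ge c\,\big(\mathbb E_Q|g(X_{1/2})|\big)^2 .
$$

Under $Q$, the process $X^J$ is a Brownian motion. The density of $X^J_{1/2}$ modulo $2\pi$ is therefore at least $c$. By the Lipschitz bound, $|g|\ge\|g\|/2$ on a cube of side $c\|g\|$. Hence $\mathbb E_Q|g(X_{1/2})|\ge c\|g\|^{k^2+1}$. ∎

### A.2 Proof of Proposition 3.1

We first consider one window $[0,3\delta]$ with $X_0=x$. Write $O_p(a)$ for a random variable whose $L^p(\mathbb P_x)$ norm is at most $Ca$, uniformly in $x$. Each coordinate satisfies $X^l_t-x_l=O_4(\sqrt\delta)$ on the window.

For a deterministic Lipschitz function $u$ and a function $G\in C^2$, converting to Itô form and applying the Burkholder–Davis–Gundy inequality gives

$$
\int_0^{3\delta}u(t)\,G(X_t)\circ dX^l_t=O_4\big(\|u\|\,\|G\|_{C^1}\sqrt\delta\big). \tag{3}
$$

**Integration by parts.** We use a second-order form of the duality formula for bridges (Roelly and Thieullen, 2005), which we now derive. Relative to Wiener measure started at $x$, the path has density $e^{\mathcal S}$, where

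$$
\mathcal S=\sum_l\int b_l\circ dX^l-\int U\,dt .
$$

Call a Lipschitz function $\varphi$ on $[0,3\delta]$ *admissible* if it vanishes at both ends and $|\varphi'|\le2$. Put $X^i(\varphi)=\int\varphi'\,dX^i$.

For admissible $\varphi,\chi$ and $i\ne j$, let $D_i$ and $D_j$ be the derivatives along the path shifts $\varphi e_i$ and $\chi e_j$. These shifts are orthogonal in Cameron–Martin space and leave $X_{3\delta}$ unchanged. Apply the Cameron–Martin formula to $e^{\mathcal S}g(X_{3\delta})$, for bounded measurable $g$, and differentiate once along each shift. Differentiation is justified by the bounded derivatives of $b$. We obtain

$$
\mathbb E_x[X^i(\varphi)X^j(\chi)\mid X_{3\delta}]
=\mathbb E_x[D_i\mathcal S\,D_j\mathcal S+D_jD_i\mathcal S\mid X_{3\delta}]. \tag{4}
$$

Since $\int\varphi'b_i\,dt=-\sum_l\int\varphi\,\partial_lb_i\circ dX^l$, the variations are

$$
D_i\mathcal S=\int\varphi\Big(\sum_lF_{il}\circ dX^l-\partial_iU\,dt\Big),
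$$

$$
D_jD_i\mathcal S=\int\varphi\chi'F_{ij}\,dt
+\int\varphi\chi\Big(\sum_l\partial_jF_{il}\circ dX^l-U_{ij}\,dt\Big). \tag{5}
$$

Each sum has at most $k$ nonzero terms. By (3), $D_i\mathcal S$ and $D_j\mathcal S$ are $O_4(\delta^{3/2})$. Conditional expectation contracts $L^2$, so

$$
\mathbb E_x[X^i(\varphi)X^j(\chi)\mid X_{3\delta}]
=F_{ij}(x)\int\varphi\chi'\,dt+O_2(\delta^{5/2}). \tag{6}
$$

In particular, the left side is always $O_2(\delta^2)$.

**The first statistic.** From now on, let $\varphi'$ take the values $1,-2,1$ on the thirds of the window, and let $\chi'$ take the values $1,0,-1$. Then $\xi^i=X^i(\varphi)$ and $\zeta^j=X^j(\chi)$. Moreover,

$$
\|\varphi\|=\delta,\qquad \int\varphi=0,\qquad\int\varphi^2=\delta^3,\qquad\int\varphi\chi'=\delta^2 .
$$

Thus (6) gives

$$
\delta^{-2}\,\mathbb E_x[\xi^i\zeta^j\mid X_{3\delta}]=F_{ij}(x)+O_2(\sqrt\delta). \tag{7}
$$

**The second statistic.** Assume (2), and use $\varphi$ for both shifts. The first integral in (5) is $O(\delta^{7/2})$. The identity

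$$
\partial_jF_{il}=\partial_iF_{jl}+\partial_lF_{ij},
$$

together with (2), gives $\|\partial_jF_{il}\|_{C^1}\le C\delta^{3/2}$ for every $l$. By (3) and the Lipschitz continuity of $U_{ij}$,

$$
D_jD_i\mathcal S=-\delta^3U_{ij}(x)+O_2(\delta^{7/2}).
$$

Put $J^l=\int\varphi\,dX^l=O_4(\delta^{3/2})$. Freezing coefficients at $x$ gives $D_i\mathcal S=\sum_lF_{il}(x)J^l+O_4(\delta^2)$, and hence

$$
D_i\mathcal S\,D_j\mathcal S=\sum_{l,l'}F_{il}(x)F_{jl'}(x)J^lJ^{l'}+O_2(\delta^{7/2}).
$$

The terms with $l=l'$ are $O_2(\delta^{9/2})$ by (2). For $l\ne l'$, note that $\Phi(t)=\delta^{-1}\int_0^t\varphi$ is admissible and that $J^l=\delta X^l(\Phi)$. So (6) gives $\mathbb E_x[J^lJ^{l'}\mid X_{3\delta}]=O_2(\delta^4)$. Inserting these bounds into (4) yields

$$
\delta^{-3}\,\mathbb E_x[\xi^i\xi^j\mid X_{3\delta}]=-U_{ij}(x)+O_2(\sqrt\delta). \tag{8}
$$

**Combining past and future.** Given $\mathcal F_{s-3\delta}$, $X_s$ and $X_{s+3\delta}$, the two windows are independent bridges. The conditional mean of each statistic is therefore a product of two quantities of the form (7) or (8).

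The functions $F_{ij}$ and $U_{ij}$ change by $O_2(\sqrt\delta)$ between times $s-3\delta$ and $s$. Both factors are thus within $O_2(\sqrt\delta)$ of $F_{ij}(X_{s-3\delta})$ in the first case, and of $-U_{ij}(X_{s-3\delta})$ in the second. Cauchy–Schwarz completes the proof. ∎

### A.3 Proofs of Proposition 3.2 and Lemma 3.4

All meshes $\delta$ below are powers of $1/2$ smaller than $1/12$. A statistic $Y_s$ at the integer time $s$ then uses only the interval $[s-1/4,s+1/4]$. If $|Y_s|\le H$, the Azuma–Hoeffding inequality gives

$$
\mathbb P\Big(\Big|\frac1n\sum_{s=1}^n\big(Y_s-\mathbb E[Y_s\mid\mathcal F_{s-3/4}]\big)\Big|>\varepsilon\Big)
\le2e^{-n\varepsilon^2/(8H^2)}. \tag{9}
$$

At least half a unit of time separates $s-3/4$ from the windows at $s$. Lemma 2.2 therefore applies to the conditional means in (9).

We clip the split statistics at mesh $\delta$ to $[-\delta^{-9},\delta^{-9}]$. Their conditional second moments are $O(\delta^{-8})$, so clipping changes their conditional means by $O(\delta)$.

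*Proof of Proposition 3.2.* Choose the parameters in the following order.

1. Choose $\delta_2$ so that the error in Proposition 3.1, including clipping, is at most $\nu(\eta)/8$.
2. Choose $\eta_1\le\eta$ so that $\|F_{ij}\|\le\eta_1$ implies $\|F_{ij}\|_{C^2}\le\delta_2^{3/2}$. This is possible because $\|F_{ij}\|_{C^3}\le C$, and the Landau–Kolmogorov inequality then gives $\|F_{ij}\|_{C^2}\le C\|F_{ij}\|^{1/3}$.
3. Choose $\delta_1$ so that the error at this mesh is at most $\nu(\eta_1)/8$.

All three can be taken to be at least $c\eta^C$.

For $i<j$, average the clipped $Y^F_{ij}$ at mesh $\delta_1$ and the clipped $Y^U_{ij}$ at mesh $\delta_2$. Let $M_1$ join the pairs whose first average exceeds $\nu(\eta_1)/2$. Let $M$ join the pairs at $M_1$-distance at most two, as well as those whose second average exceeds $\nu(\eta)/2$. If $M_1$ has a degree above $k$, return the empty graph instead. This takes $O(d^2n)$ operations.

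By (9) and a union bound, with probability at least $1-\alpha/2$ all averages are within $\nu(\eta_1)/8$ of the averages of their conditional means. We work on this event.

By Proposition 3.1 and Lemma 2.2, $M_1$ contains every pair with $\|F_{ij}\|>\eta_1$ and no pair with $F_{ij}\equiv0$. In particular, it joins only nodes that are adjacent in $\mathcal G$.

A pair at $M_1$-distance greater than two satisfies (2) at mesh $\delta_2$. Such a pair therefore enters $M$ if $\|U_{ij}\|>\eta$, and does not enter if $U_{ij}\equiv0$. Both assertions about $M$ follow. ∎

*Proof of Lemma 3.4.* Put $a=\kappa^2/(10K)$. Let $\operatorname{osc}_jf$ be the largest change in $f$ obtained by changing only $x_j$. By (A3) and $\|\partial_j^2b_i\|\le K$, every parent $j$ of $i$ satisfies

$$
\operatorname{osc}_jb_i\ge\kappa^2/(2K)=5a .
$$

Consider the real periodic functions of $k$ variables that satisfy the bound in (A2). Truncating and rounding Fourier coefficients gives a finite net $\mathcal N$ within this class, of accuracy $\sqrt{\nu(a)/4}$ in supremum norm, with $\log|\mathcal N|\le C\kappa^{-C}$. A *candidate* for $i$ is a function

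$$
f(x)=f_0(x_i,x_{j_2},\dots,x_{j_k}),\qquad f_0\in\mathcal N,
$$

where indices may repeat.

Let $R^i_s$ be $(X^i_{s+\delta}-X^i_s)/\delta$, clipped to $[-\delta^{-9},\delta^{-9}]$. Among the candidates with indices in $B$, the procedure finds a minimizer $f$ of

$$
L_i(f)=\frac1n\sum_{s=1}^n\big(f(X_s)^2-2f(X_s)R^i_s\big).
$$

It returns the set $\{j:\operatorname{osc}_jf>5a/2\}$.

We have $\mathbb E[R^i_s\mid\mathcal F_s]=b_i(X_s)+O(\sqrt\delta)$. Choose $\delta\ge c\kappa^C$ small enough, and apply (9) to the at most $d^k|\mathcal N|$ pairs of a node and a candidate. With probability at least $1-\alpha/2$, every $L_i(f)$ is within $\nu(a)/4$ of

$$
\frac1n\sum_{s=1}^n\mathbb E\big[(f-b_i)^2(X_s)-b_i^2(X_s)\mid\mathcal F_{s-3/4}\big].
$$

The second term does not depend on $f$. If $B\supseteq N_i$, some available candidate makes the first term at most $\nu(a)/4$. By Lemma 2.2, every candidate with $\|f-b_i\|>a$ makes it at least $\nu(a)$.

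The minimizer therefore satisfies $\|f-b_i\|\le a$. Its oscillation is at least $3a$ in each parent and at most $2a$ in each other coordinate. ∎

### A.4 Proof of Theorem 3.3

We use parameters $\tau\ge2$, $\Lambda\ge1$ and an integer $R\ge3$, all chosen at the end. Let $X$ solve (1) with $X_0=0$.

**Step 1: the hybrid process.** The construction imitates the standard fact that a Bernoulli shift remains Bernoulli when restricted to a subgroup.

For each node $p$, form an auxiliary graph on $[d]$. It joins two nodes if both are within $\mathcal G$-distance $R$ of $p$ and their $\Gamma$-distance is at most two. Write $[i]_p$ for the component of $i$ in this graph. A $\mathcal G$-ball of radius $R$ has at most $k^R$ nodes, so

$$
[i]_p=[j]_p\quad\Longrightarrow\quad\operatorname{dist}_\Gamma(i,j)\le r:=2k^R. \tag{10}
$$

Take independent Brownian motions $W^{p,Z}$, one for each node $p$ and each component $Z$ of its auxiliary graph. For each $i$, let $X^{(i)}$ solve (1) from $0$, with coordinate $p$ driven by $W^{p,[i]_p}$. Each $X^{(i)}$ has the law of $X$. Define

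$$
X^{*i}=X^{(i),i},\qquad\beta_i=b_i(X^{(i)}).
$$

Then $dX^{*i}=\beta_i\,dt+dW^{i,[i]_i}$, and these $d$ driving Brownian motions are independent.

Suppose that $q,l$ are at distance at most two in both $\Gamma$ and $\mathcal G$. Then $X^{(q)}$ and $X^{(l)}$ use the same noise at every node within $\mathcal G$-distance $R-2$ of $q$.

Let $e_h(t)$ be the largest difference between their coordinates at time $t$, over nodes within $\mathcal G$-distance $h$ of $q$. The drifts are bounded by $K$ and are $K$-Lipschitz, so

$$
e_{R-2}(t)\le2Kt,\qquad e_h(t)\le K\int_0^te_{h+1}(u)\,du\quad(h<R-2).
$$

Iterating gives, for $t\le\tau$,

$$
|X^{*q}_t-X^{(l),q}_t|\le\varepsilon_R:=\frac{2(K\tau)^{R-1}}{(R-1)!}. \tag{11}
$$

**Step 2: removing a gradient.** Write $\iota=\sqrt{-1}$. For $m\neq0$, let $p(m)$ be the smallest element of $\operatorname{supp}m$. Define a real periodic function $V$ by

$$
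\hat V(0)=0,\qquad\hat V(m)=\frac{\hat b_{p}(m)}{\iota m_{p}}\quad\text{with }p=p(m),
$$

and put $A=b-\nabla V$. Then $V\in C^4$ and $\|V\|\le K|I|$. For $m\ne0$ and $p=p(m)$,

$$
\hat A_l(m)=\hat b_l(m)-\frac{m_l}{m_p}\hat b_p(m)=\frac{\hat F_{pl}(m)}{\iota m_p}. \tag{12}
$$

Let $\ell(x,w)=w\cdot b(x)-\frac12|b(x)|_2^2$. We have

$$
\ell(x,w)=w\cdot\nabla V+\tfrac12\Delta V+\ell_0(x,w),\qquad
\ell_0(x,w):=w\cdot A+\tfrac12\operatorname{div}A-U .
$$

We now complete the square, as in the variational approach to stochastic control (Boué and Dupuis, 1998). Each $\beta_i$ has the law of $b_i(X)$, so $\frac12\mathbb E|\beta|_2^2=\mathbb E\,\ell(X,b(X))$ at each time. Hence

$$
\tfrac12\mathbb E|\beta-b(X^*)|_2^2=\mathbb E\,\ell(X,b(X))-\mathbb E\,\ell(X^*,\beta).
$$

Integrate over time and apply Itô's formula to $V(X)$ and $V(X^*)$. This gives

$$
\tfrac12\int_0^\tau\mathbb E|\beta-b(X^*)|_2^2\,dt
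\le2K|I|+\int_0^\tau\big(\mathbb E\,\ell_0(X,b(X))-\mathbb E\,\ell_0(X^*,\beta)\big)\,dt. \tag{13}
$$

**Step 3: using the cover.** Apart from the constant $-\hat U(0)$, which cancels in (13), $\ell_0$ is the sum of the terms

$$
\hat A_l(m)\big(w_l+\iota m_l/2\big)e^{\iota m\cdot x}
\qquad\text{and}\qquad
-\hat U(m)e^{\iota m\cdot x}\quad(m\ne0).
$$

Their *coefficients* are $\hat A_l(m)$ and $\hat U(m)$. Their *anchors* are $l$ and $p(m)$, respectively.

Recall that $\hat b_l(m)\ne0$ requires $l\in I$ and $\operatorname{supp}m\subseteq N_l$. Together with (A2), (12) and the definition of $U$, this gives three facts:

- In each nonzero term, $\operatorname{supp}m$ is within $\mathcal G$-distance two of the anchor.
- At most $C|I|\Lambda^k$ nonzero terms have $|m|\le\Lambda$.
- The sum over all terms of $(1+|m|)^2$ times the absolute coefficient is at most $C|I|$.

Call a term *local* if $\operatorname{supp}m$ is also within $\Gamma$-distance two of its anchor. For a local term with anchor $l$, compare its values at $(X^*,\beta)$ and at $(X^{(l)},b(X^{(l)}))$. The entry $w_l$ is the same in both. By (11), the exponentials differ by at most $|m|\varepsilon_R$. Since $X^{(l)}$ has the law of $X$, the local terms contribute at most $C|I|\varepsilon_R$ to the last integrand in (13).

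We claim that every nonlocal term has a coefficient of size at most $\eta|m|$. Put $p=p(m)$, and choose $q\in\operatorname{supp}m$ at $\Gamma$-distance at least three from the anchor.

For a term of the second kind, $|m_pm_q\hat U(m)|\le\|U_{pq}\|\le\eta$, which suffices.

For a term of the first kind, the claim follows directly from (12) unless $p$ is adjacent to $l$ in $\Gamma$. In that case $q$ is distinct from both $p$ and $l$ and adjacent to neither. The claim then follows from (12) and the identity

$$
m_q\hat F_{pl}(m)=m_p\hat F_{ql}(m)+m_l\hat F_{pq}(m).
$$

The nonlocal terms with $|m|\le\Lambda$ therefore contribute at most $C|I|\eta\Lambda^{k+2}$. Those with $|m|>\Lambda$ contribute at most $C|I|/\Lambda$. Writing $g^i_t=b_i(X^{(i)}_t)-b_i(X^*_t)$, we conclude from (13) that

$$
\sum_{i\in I}\frac1\tau\int_0^\tau\mathbb E(g^i_t)^2\,dt
\le C|I|\Big(\frac1\tau+\frac1\Lambda+\varepsilon_R+\eta\Lambda^{k+2}\Big). \tag{14}
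$$

**Step 4: the cost of a distant parent.** Suppose that $i\in I$ has a parent $j$ with $\operatorname{dist}_\Gamma(i,j)>r$. By (10), $[i]_j\neq[j]_j$. The Brownian motion $W^{j,[i]_j}$ is thus the noise term of coordinate $j$ of $X^{(i)}$, but of no coordinate of $X^*$.

By Itô's formula, $g^i$ has a drift bounded by a constant $C_1$. In its martingale part, the integrand of $W^{j,[i]_j}$ is exactly $\partial_jb_i(X^{(i)})$.

Put $\nu=\nu(\kappa)$. For $t\ge1/2$, Lemma 2.2 and (A3) show that the martingale increment over $[t,t+u]$ has variance at least $\nu u$. Consequently,

$$
\|g^i_t\|_{L^2}+\|g^i_{t+u}\|_{L^2}\ge\sqrt{\nu u}-C_1u .
$$

Take $u=\nu/(4C_1^2)$, enlarging $C_1$ if necessary so that $u\le1/2$. The right side then equals $\nu/(4C_1)$. Squaring and integrating over $t\in[1/2,\tau-1/2]$ gives

$$
\frac1\tau\int_0^\tau\mathbb E(g^i_t)^2\,dt\ge c\nu^2. \tag{15}
$$

By (14) and (15), the fraction of nodes in $I$ with a distant parent is at most

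$$
C\nu^{-2}\big(\tau^{-1}+\Lambda^{-1}+\varepsilon_R+\eta\Lambda^{k+2}\big).
$$

Choose $\tau$ and $\Lambda$ as large constant multiples of $\nu^{-2}$. Next choose $R$ large enough, and then $\eta$ as a small constant multiple of $\nu^2\Lambda^{-k-2}$. The fraction is now at most $1/4$. We have $\eta\ge c\kappa^C$, and none of the choices depends on $d$, $I$ or $\Gamma$. ∎

### A.5 Proof of Theorem 3.5

The events in Proposition 3.2 and Lemma 3.4 hold together with probability at least $1-\alpha$. The second is uniform in $B$, so it covers the data-dependent sets used by the algorithm. On these events the argument is deterministic.

At the start of a round, let $I=\{i:\hat N_i\ne N_i\}$ be the set of unresolved nodes. A node outside $I$ stays resolved, because $B_i\supseteq\hat N_i=N_i$. We show that the round resolves at least half of $I$.

**A cover for the unresolved drifts.** Put $b'_l=b_l$ for $l\in I$, and $b'_l=0$ otherwise. This drift satisfies (A1)–(A3). Let $\Gamma$ be $M$ together with a clique on $N_l$ for every $l\notin I$. Then $\Gamma\subseteq\hat\Gamma$.

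Let $p,q$ be distinct and not adjacent in $\Gamma$. No set $N_l$ with $l\notin I$ contains both. Deleting such a drift $b_l$ therefore changes neither $F_{pq}$ nor $U_{pq}$. Since $M$ is an $\eta$-cover of $b$, it follows that $\Gamma$ is an $\eta$-cover of $b'$.

By Theorem 3.3, at least $3|I|/4$ nodes $i\in I$ have $N_i$ inside their $\Gamma$-ball of radius $r$.

**Crowded nodes.** The graph $\Gamma$ joins only nodes at $\mathcal G$-distance at most two. Its closed neighborhoods thus have at most $k^2$ nodes, and its balls of radius $r$ have at most $k^{2r}$.

The edges of $\hat\Gamma\setminus\Gamma$ come from the cliques $\hat N_l$ with $l\in I$. They add at most $k^2|I|$ to the sum of all degrees. Hence at most $k^2|I|/D$ nodes are crowded. The number of nodes whose $\Gamma$-ball contains a crowded node is at most

$$
k^{2r+2}|I|/D=|I|/4 .
$$

For at least $|I|/2$ nodes of $I$, the $\Gamma$-ball therefore contains $N_i$ and is unaffected by the deletion. For these nodes $B_i\supseteq N_i$, and Fit returns the true parents.

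After $\lfloor\log_2d\rfloor+1$ rounds, $I$ is empty. The final sets satisfy $N_i=\hat N_i\subseteq B_i$. Thus the last call to Fit returns $\mathrm{pa}(i)$ for every $i$, including any self-loop.

**Resources.** Since $\eta\ge c\kappa^C$, the stated value of $n$ suffices for both events. We use three dyadic meshes, each at least $c\kappa^C$, and a bounded number of observation times around each integer.

Screening costs $O(d^2n)$ operations. After the deletion, all degrees are at most $k^2+D$, so $|B_i|\le k+(k^2+D+1)^r$. Each round therefore costs at most $C'dn$ operations. ∎

## Appendix B. Reductions from Sparse Parity with Noise

*Proof of Proposition 3.6.* The reductions follow the pattern used for spin systems by Klivans and Meka (2017). Each transforms the coordinates of a parity sample $\sigma$ independently, without knowledge of $S$.

1. Draw $x_i$ with density $1+\sigma_i\cos x_i$ relative to the uniform law on the circle. The joint density is $1+\gamma\prod_{i\in S}\cos x_i$. This is the invariant density of (1) for
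$$
b=\tfrac12\nabla\log\Big(1+\gamma\prod_{i\in S}\cos x_i\Big).
$$

2. Draw the path $X^i$ from Wiener measure started at zero, tilted by $1+\sigma_i\sin X^i_1$. The joint density process is $\psi(t,X_t)$, where
$$
\psi(t,x)=1+\gamma e^{-k(1-t)/2}\prod_{i\in S}\sin x_i .
$$
By Girsanov's theorem, the drift in the filtration of $X$ is $\nabla_x\log\psi$.

3. Put $X^i_t=\sigma_it+W^i_t$. The joint density process is $e^{-td/2}\psi(X_t)$, where
$$
\psi(x)=\Big(\prod_{i=1}^d\cosh x_i\Big)\Big(1+\gamma\prod_{i\in S}\tanh x_i\Big).
$$
The drift in the filtration of $X$ is $\nabla\log\psi$. It is bounded, with bounded derivatives.

In each case the interaction is a multiple of $\log(1+\gamma\Pi)$, where $\Pi$ is a product of nonconstant functions of the individual coordinates in $S$. For distinct $i,j\in S$,

$$
\partial_i\partial_j\log(1+\gamma\Pi)=\frac{\gamma\,\partial_i\partial_j\Pi}{(1+\gamma\Pi)^2}\not\equiv0 .
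$$

Apart from self-loops, the dependency graph is therefore the complete graph on $S$, and recovering it reveals $S$. The bounds on the drift components depend only on $k$ and $\gamma$. ∎
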